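\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ve}[1]{{\boldsymbol{#1}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\title{The generic order of optimal time-invariant controllers\\ for time-weighted LQG systems is $n$, $3n$ or infinite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the linear-quadratic-Gaussian (LQG) problem with exponential discounting, the best constant controller and observer gains follow from two Riccati equations. This paper determines what happens when the discount is replaced by an arbitrary time weight of finite mass, and the cost is minimized over all linear time-invariant controllers. We consider stabilizable and detectable systems with $n$ states and positive definite cost and noise matrices. For almost every such system, the optimal controller has order $n$ if the weight is the law of an exponential horizon, order $3n$ if that horizon is stopped at a deadline (this includes a terminal cost), and infinite order for every other weight. A separation principle holds only in the first case, even if the gains may be dynamic. For weights of bounded support, separation loses an unbounded factor. For a finite time window we also construct controllers, of an order depending only on the dimensions and on $\eta>0$, whose cost is at most $1+\eta$ times the optimal time-invariant cost on a window $1+\eta$ times as long.
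\end{abstract}

\noindent\textbf{Keywords:} Linear systems, LQG, discounting, controller order, separation principle.

\section{Introduction}

We study the continuous-time system
\begin{subequations}\label{eq:sys}
\begin{align}
\dot{\ve{x}}(t)&=A\ve{x}(t)+B\ve{u}(t)+\ve{v}(t),\\
\ve{y}(t)&=C\ve{x}(t)+\ve{w}(t),
\end{align}
\end{subequations}
which has $n$ states, $m$ inputs and $l$ outputs. The white noises $\ve{v}$ and $\ve{w}$ have intensities $V$ and $W$, the initial state has mean zero and covariance $\Sigma$, and all three are Gaussian and independent.\footnote{A feedthrough term $D\ve{u}$ can be subtracted from $\ve{y}$. A known nonzero mean only adds a separate, deterministic feedforward problem.} The cost function is
\begin{equation}\label{eq:cost}
J=\int \ex\left[\ve{x}^\top(t)Q\ve{x}(t)+\ve{u}^\top(t)R\ve{u}(t)\right]d\mu(t).
\end{equation}
The \emph{time weight} $\mu$ is any finite nonzero measure on $(0,\infty)$, which we normalize to have mass one. It can be read as the law of a random horizon at which the performance is measured. We write
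\[
g(t)=\mu\big((t,\infty)\big),\qquad T=\sup\{t: g(t)>0\}\in(0,\infty].
\]
Exponential discounting has $g(t)=e^{-\lambda t}$. On $[0,T)$, a terminal cost has $g(t)=1$ and a finite time window has $g(t)=1-t/T$.

By a \emph{plant} we mean a tuple $(A,B,C,Q,R,V,W,\Sigma)$ with $(A,B)$ stabilizable, $(A,C)$ detectable, $Q,R,V,W>0$ and $\Sigma\geq0$. `Almost every plant' refers to Lebesgue measure on these tuples. By a \emph{controller} we always mean a linear time-invariant law
\[
\ve{u}(t)=(k*\ve{y})(t)=\int_0^t k(t-r)\ve{y}(r)\,dr .
\]
Its kernel $k$ is square integrable on compact subsets of $[0,T)$, and on $[0,T]$ if $\mu$ has an atom at $T$. The controller has \emph{order $N$} if it has a realization $k(t)=C_ke^{A_kt}B_k$ with $N$ states. We impose no stability requirement beyond a finite cost. The least cost over all controllers is $J^\star$.

Bijl and Sch\"on~\cite{BS} derived the optimal constant gains for exponential discounting, and found that the controller and the observer can still be designed separately. They asked what happens for a finite time window and for a discount matrix. Our main contribution is a classification of \emph{all} time weights.
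\begin{itemize}
\item For almost every plant the optimal controller needs exactly $n$, exactly $3n$, or infinitely many states, and the weight alone decides which (Theorem~\ref{th:main}). The finite time window belongs to the third class.
\item A separation principle holds only for exponential discounting. If $T<\infty$, no separated design is within a constant factor of the optimum on all plants (Theorem~\ref{th:sep}).
\end{itemize}
We then bound, uniformly over plants, the order needed on a finite window to compete with the optimum for a slightly longer window (Theorem~\ref{th:window}). Finally, we show that a diagonal discount matrix already rules out finite-order optimal controllers for first-order systems (Theorem~\ref{th:matrix}).

\section{Related work}

If the gains may vary with time, the LQG problem with time-varying weights is classical: a Kalman--Bucy filter is combined with a time-varying regulator~\cite{KS}. A time-invariant controller cannot do this, because it must react to a measurement in the same way whenever that measurement arrives. Exponential weights were treated in~\cite{AM} for a known state and in~\cite{BS} for an estimated one. The latter paper is the closest to ours. Constant and piecewise-constant gains on a finite window go back to~\cite{KFA}.

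For a fixed observer-based structure in discrete time, Duan et al.~\cite{Duan} recently showed that the standard gains need not be stationary when the initial estimate is correlated with its error. In our setting the controller has no prescribed structure, and separation fails because of the time weight. This resembles Strotz's theorem that only exponential discounting gives consistent plans~\cite{Strotz}, although that theorem involves neither estimation nor controller order.

Optimizing over all time-invariant controllers is a convex problem, thanks to the Youla parametrization~\cite{YJB,BB}. Conger and Tseng~\cite{CT} solve a discrete-time problem of this kind, with finite impulse responses, by dynamic programming on three matrix-valued states. Their analogues appear in~\eqref{eq:Z} below. The time-limited $H_2$ norm, which underlies our case of order $3n$, has been studied in model reduction~\cite{GR,SG}. It is also known that optimal controllers can have arbitrarily large order in $\ell_1$ control~\cite{MB} and infinite order in mixed $H_2/H_\infty$ control~\cite{Meg}. We know of no earlier classification of the time weights that admit finite-order or separated optimal controllers, and of no earlier solution of order $3n$.

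\section{Brief summary of known theorems}

We write $|\cdot|$ for the Frobenius norm, $\delta$ for the unit impulse and $\partial$ for $d/dt$. The space $L^2_g$ has the norm $\|f\|_g^2=\int_0^Tg|f|^2dt$. Given gains $F$ and $K$, we put
\[
A_F=A-BF,\qquad A_K=A-KC,\qquad \chi(s)=\det(sI-A_F)\det(sI-A_K).
\]
Let $H$ be the closed-loop impulse response from $(V^{-1/2}\ve{v},W^{-1/2}\ve{w})$ to $(Q^{1/2}\ve{x},R^{1/2}\ve{u})$. Let $H_0$ be the response of the same output to the initial states given by the columns of $\Sigma^{1/2}$. The expectation in~\eqref{eq:cost} equals $\int_0^t|H|^2+|H_0(t)|^2$, and therefore
\begin{equation}\label{eq:J}
J=\|H\|_g^2+\int|H_0|^2d\mu .
\end{equation}

\begin{thm}\label{th:youla}
Fix any $F$ and $K$. Every controller can be written as
\[
\dot{\hat{\ve{x}}}=A\hat{\ve{x}}+B\ve{u}+K\ve{e},\qquad \ve{e}=\ve{y}-C\hat{\ve{x}},\qquad \ve{u}=-F\hat{\ve{x}}+\Theta*\ve{e},
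\]
with $\hat{\ve{x}}(0)=0$, for exactly one kernel $\Theta$. Every kernel $\Theta$ arises in this way, and
\begin{equation}\label{eq:affine}
H=\bar H+G_c*\Theta*G_o,\qquad H_0=\bar H_0+G_c*\Theta*Ce^{A_Kt}\Sigma^{1/2}.
\end{equation}
Here $\bar H$ and $\bar H_0$ are the responses for $\Theta=0$, which are annihilated by $\chi(\partial)$, and
\begin{align*}
G_c&=\begin{bmatrix}Q^{1/2}\\-R^{1/2}F\end{bmatrix}e^{A_Ft}B+\begin{bmatrix}0\\R^{1/2}\end{bmatrix}\delta,\\
G_o&=Ce^{A_Kt}\begin{bmatrix}V^{1/2}&-KW^{1/2}\end{bmatrix}+\begin{bmatrix}0&W^{1/2}\end{bmatrix}\delta .
\end{align*}
\end{thm}
\begin{proof}
This is the Youla parametrization~\cite[Chapter 12]{ZDG}; formula~\eqref{eq:affine} holds because $\ve{e}$ does not depend on $\ve{u}$. Rationality is not needed, since passing between $k$ and $\Theta$ only requires solving a Volterra equation of the second kind.
\end{proof}

The Neumann series of that equation also shows that $k\in L^2[0,t]$ depends analytically on $\Theta\in L^2[0,t]$ and on $A,B,C$. If $\Theta$ has order $N$, then $k$ has order $n+N$.

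The \emph{LQG gains} of a plant are $F=R^{-1}B^\top X$ and $K=EC^\top W^{-1}$, with $X$ and $E$ the stabilizing solutions of
\begin{align*}
A^\top X+XA+Q-XBR^{-1}B^\top X&=0,\\
AE+EA^\top+V-EC^\top W^{-1}CE&=0 .
\end{align*}

\begin{thm}\label{th:h2}
If $F$ and $K$ are the LQG gains, then for all $\Theta\in L^2[0,\infty)$
\[
\int_0^\infty|H|^2dt=\int_0^\infty|\bar H|^2dt+\int_0^\infty|R^{1/2}\Theta W^{1/2}|^2dt .
\]
\end{thm}
\begin{proof}
See~\cite[Theorem 2]{DGKF} or~\cite[Chapter 14]{ZDG} for rational $\Theta$. The general case follows by density.
\end{proof}

For $\lambda\geq0$, the \emph{modified plant} is obtained by replacing $A$ with $A-\frac\lambda2I$ and $V$ with $V+\lambda\Sigma$.

\begin{thm}\label{th:bs}
Let $g(t)=e^{-\lambda t}$ with $\lambda>0$. Among the controllers of Theorem~\ref{th:youla} with $\Theta=0$, the cost is minimized by the LQG gains of the modified plant.
\end{thm}
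\begin{proof}
This is the main theorem of~\cite{BS}, with $\alpha=-\lambda/2$. It is obtained again in Step~1 below.
\end{proof}

We will often use the special case $F=K=0$ of Theorem~\ref{th:youla}. Then $\Theta$ is the closed-loop response from $\ve{w}$ to $\ve{u}$, which we call $\phi$. Suppose in addition that $m=l=1$, $R=W=1$, $\Sigma=0$, $Q=qC^\top C$ and $V=pBB^\top$. With $G(t)=Ce^{At}B$, the cost~\eqref{eq:J} becomes
\begin{equation}\label{eq:siso}
J=qp\|\xi\|_g^2+(q+p)\|\psi\|_g^2+\|\phi\|_g^2,\qquad \psi=G*\phi,\quad \xi=G+G*\psi .
\end{equation}
If $A$ is stable or $T<\infty$, then $\cG f=G*f$ is a bounded operator on $L^2_g$. With $\cG^\dagger$ its adjoint, the minimizer of~\eqref{eq:siso} solves
\begin{equation}\label{eq:normal}
\left(I+(q+p)\,\cG^\dagger\cG+qp\,(\cG^\dagger)^2\cG^2\right)\phi=-qp\,(\cG^\dagger)^2G .
\end{equation}

\section{Optimizing the time-weighted cost function}

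We can now state the main result.

\begin{thm}\label{th:main}
Fix dimensions $n,m,l\geq1$ and a time weight $\mu$. Define
\[
\nu=\begin{cases}
n&\text{if $T=\infty$ and $g(t)=e^{-\lambda t}$ for some $\lambda>0$,}\\
3n&\text{if $T<\infty$ and $g(t)=e^{-\lambda t}$ on $[0,T)$ for some $\lambda\geq0$,}\\
\infty&\text{otherwise.}
\end{cases}
\]
\begin{enumerate}
\item[(i)] Every plant has a unique optimal controller $k^\star$.
\item[(ii)] If $\nu$ is finite, then $k^\star$ has order $\nu$. More precisely, apply Theorem~\ref{th:youla} to the modified plant with its LQG gains. Then $e^{-\lambda t/2}k^\star$ has the parameter $\Theta=0$ if $\nu=n$. If $\nu=3n$, it has the parameter
\begin{equation}\label{eq:ThetaM}
\Theta_M(t)=R^{-1}\begin{bmatrix}B^\top&M_2\end{bmatrix}\exp\left((T-t)\begin{bmatrix}A_F^\top&M_3\\0&A_K^\top\end{bmatrix}\right)\begin{bmatrix}M_1\\C^\top\end{bmatrix}W^{-1}
\end{equation}
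for some constant matrices $M_1,M_2,M_3$.
\item[(iii)] For almost every plant and every integer $N<\nu$, the infimum of $J$ over the controllers of order $N$ is strictly larger than $J^\star$.
\end{enumerate}
\end{thm}

The proof needs two lemmas. For a scalar function $f$ on $(0,T)$, we write $\ord f\leq N$ if $f,\partial f,\dots,\partial^Nf$ are linearly dependent as distributions. This says that $f$ is an exponential polynomial with a realization of order $N$. It is equivalent to
\begin{equation}\label{eq:det}
\det\left[\int f\,\partial^i\theta_j\,dt\right]_{i,j=0}^N=0\qquad\text{for all }\theta_0,\dots,\theta_N\in C_c^\infty(0,T).
\end{equation}
The bound $\ord f\leq N$ is therefore preserved under locally $L^1$ limits. It is also preserved when $f$ is multiplied by an exponential.

\begin{lem}\label{lem:generic}
Every plant has a unique optimal controller $k^\star$. Let $\mathcal P_N$ be the set of plants for which the first entry of $k^\star$ satisfies $\ord k^\star_{11}\leq N$. Then $\mathcal P_N$ contains every plant for which the infimum over controllers of order $N$ equals $J^\star$. Moreover, $\mathcal P_N$ either has measure zero or contains all plants of the given dimensions.
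\end{lem}
\begin{proof}
Choose $F$ and $K$ such that $A_F$ and $A_K$ are stable. Since $g$ is nonincreasing, delays are contractions on $L^2_g$. For a scalar kernel $f$, Minkowski's inequality and the Cauchy--Schwarz inequality then give
\[
\|f*\Theta\|_g\leq\|f\|_{L^1}\|\Theta\|_g,\qquad \int|f*\Theta|^2d\mu\leq\|f\|_{L^2}^2\|\Theta\|_g^2 .
\]
So $J$ is a continuous quadratic functional of $\Theta\in L^2_g$. From~\eqref{eq:affine} we also have
\begin{equation}\label{eq:coercive}
\Theta=\begin{bmatrix}FQ^{-1/2}&R^{-1/2}\end{bmatrix}(H-\bar H)\begin{bmatrix}V^{-1/2}K\\W^{-1/2}\end{bmatrix}.
\end{equation}
Hence $J$ is infinite outside $L^2_g$, and its Hessian on $L^2_g$ is boundedly invertible. There is thus a unique minimizer, and every minimizing sequence converges to it. The corresponding kernels converge to $k^\star$ locally in $L^2$. If they all have order $N$, then $\ord k_{11}^\star\leq N$.

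The same $F$ and $K$ stabilize all nearby plants, and the coefficients of the quadratic functional depend analytically on the plant. The same then holds for its minimizer and for $k^\star$. The determinants~\eqref{eq:det} for $f=k^\star_{11}$ are therefore real-analytic functions of the plant.

The plants with $\Sigma>0$ form an open set. This set is connected: replacing $A$ with $A-rI$ for growing $r$ leads into its convex subset on which $A+A^\top<0$. If one of the determinants is not identically zero on this set, then $\mathcal P_N$ has measure zero. Otherwise $\mathcal P_N$ contains all plants with $\Sigma>0$, and by continuity all plants.
\end{proof}

The second lemma shows how first-order plants reveal the time weight. For $\sigma>0$, $0\leq t<T$ and $j=1,2$, put
\begin{equation}\label{eq:f}
f_j(t)=\frac1{g(t)}\int_0^\infty r^{j-1}e^{-\sigma r}g(t+r)\,dr .
\end{equation}
These functions are positive, bounded and right-continuous.

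\begin{lem}\label{lem:limits}
Let $G(t)=e^{-\sigma t/2}$, let $\phi_{q,p}$ minimize~\eqref{eq:siso}, and let $\psi_{q,p}=G*\phi_{q,p}$. Then $\psi_q=\lim_{p\to\infty}\psi_{q,p}$ exists in $L^2_g$, and in that space
\[
\lim_{q\to\infty}G*\psi_q=-G,\qquad \lim_{q\to0}\frac{\psi_q}q=-Gf_1,\qquad \lim_{q,p\to0}\frac{\phi_{q,p}}{qp}=-Gf_2 .
\]
\end{lem}
\begin{proof}
Let $\psi_q$ minimize the strongly convex functional $I_q(\psi)=q\|G+\cG\psi\|_g^2+\|\psi\|_g^2$. We have
\[
J/p=I_q(\cG\phi)+\big(q\|\cG\phi\|_g^2+\|\phi\|_g^2\big)/p .
\]
The range of $\cG$ contains $C_c^\infty(0,T)$ and so is dense. It follows that $I_q(\psi_{q,p})\to\min I_q$ as $p\to\infty$, and hence that $\psi_{q,p}\to\psi_q$. Density also gives $\min I_q/q\to0$ as $q\to\infty$, which is the first limit. The other two follow from $(I+q\cG^\dagger\cG)\psi_q=-q\cG^\dagger G$ and from~\eqref{eq:normal}, because
\[
(\cG^\dagger f)(t)=\frac1{g(t)}\int_0^\infty G(r)g(t+r)f(t+r)\,dr
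\]
yields $\cG^\dagger G=Gf_1$ and $(\cG^\dagger)^2G=Gf_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (i) is contained in Lemma~\ref{lem:generic}.

\medskip\noindent\emph{Step 1: proof of (ii).}
Here $d\mu=\lambda e^{-\lambda t}dt$ on $(0,T)$, with an atom $e^{-\lambda T}$ at $T$ if $T<\infty$. Multiplying all kernels by $e^{-\lambda t/2}$ replaces $A$ with $A-\frac\lambda2I$ and leaves orders unchanged. An initial state acts as an impulse in $\ve{v}$, so $|H|^2+\lambda|H_0|^2$ is the value of $|H|^2$ for the intensity $V+\lambda\Sigma$. In terms of the modified plant, \eqref{eq:J} therefore reads
\begin{equation}\label{eq:Jmod}
J=\int_0^T|H|^2dt+|H_0(T)|^2,
\end{equation}
where the last term is absent if $T=\infty$. In that case a finite cost forces $\Theta\in L^2$ by~\eqref{eq:coercive}, and Theorem~\ref{th:h2} shows that $\Theta=0$ is optimal.

For $T<\infty$, extend $\Theta$ by zero beyond $T$. Define $Z=(Z_1,Z_2,Z_3)$ by $Z(0)=0$ and
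\begin{equation}\label{eq:Z}
\dot Z_1=A_FZ_1+B\Theta,\qquad \dot Z_2=Z_2A_K+\Theta C,\qquad \dot Z_3=A_FZ_3+BZ_2 .
\end{equation}
By~\eqref{eq:affine}, $H(t)-\bar H(t)$ is linear in $(Z(t),\Theta(t))$, and $H_0(t)-\bar H_0(t)$ is linear in $Z(t)$. So $\int_T^\infty|H|^2dt$ depends only on $Z(T)$. Subtracting it from the identity of Theorem~\ref{th:h2} gives
\begin{equation}\label{eq:finite}
\int_0^T|H|^2dt=\int_0^T|R^{1/2}\Theta W^{1/2}|^2dt+\Pi\big(Z(T)\big),
\end{equation}
with $\Pi$ a polynomial of degree at most two. The cost~\eqref{eq:Jmod} has the same form.

Writing $\tau=T-t$, the function~\eqref{eq:ThetaM} satisfies
\[
R\Theta_MW=B^\top e^{A_F^\top\tau}M_1+M_2e^{A_K^\top\tau}C^\top+\int_0^\tau B^\top e^{A_F^\top r}M_3e^{A_K^\top(\tau-r)}C^\top dr .
\]
Solving~\eqref{eq:Z} shows that the right-hand side is the $L^2$ gradient of the linear functional $\Theta\mapsto\sum_i\tr\big(M_i^\top Z_i(T)\big)$. Setting the gradient of $J$ to zero thus gives $\Theta=\Theta_M$ for some $M$. This parameter has order $2n$, so the controller has order $3n$.

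\medskip\noindent\emph{Step 2: reduction of (iii).}
By Lemma~\ref{lem:generic}, it suffices to assume that $\mathcal P_N$ contains all plants and to deduce that $\nu\leq N$.

A plant with one input, one output and $n'\leq n$ states can be padded with decoupled stable states, inputs that have no effect, and outputs that are independent noise. We keep the cost and noise matrices block diagonal. Deleting all entries of $\phi$ other than $\phi_{11}$ then does not increase the cost, so the padding leaves the optimal controller unchanged. Every such plant therefore has an optimal controller of order $N$, and each of its optimal closed-loop responses has order $n'+N$. From here on we take $R=W=1$ and $\Sigma=0$.

\medskip\noindent\emph{Step 3: the case $\nu=n$.}
Let the modified plant have $A=-\operatorname{diag}(1,\dots,n)$, $B^\top=C=(1,\dots,1)$ and $Q=V=\epsilon I$. Its LQG gains are $F=K^\top=\epsilon\big(\frac12,\frac14,\dots,\frac1{2n}\big)+O(\epsilon^2)$. Its optimal kernel $-Fe^{(A-BF-KC)t}K$, divided by $\epsilon^2$, tends to $-\sum_{j=1}^ne^{-jt}/(4j^2)$ as $\epsilon\to0$. This limit has $n$ distinct exponents, so $N\geq n$.

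\medskip\noindent\emph{Step 4: the case $\nu=3n$.}
Let the modified plant be a chain of $n$ integrators, so that $G(t)=t^{n-1}/(n-1)!$. The interval is finite and the cost contains the term $\int_0^T\phi^2dt$. The optimal $\phi$ is therefore continuous in $Q,V\geq0$, and $\ord\phi\leq n+N$ remains true for $Q=qC^\top C$ and $V=pBB^\top$. By~\eqref{eq:siso} the cost is then
\[
\int_0^T\left(qp\,\xi^2+(q+p)(\partial^n\xi)^2+(\partial^{2n}\xi)^2\right)dt,\qquad \phi=\partial^{2n}\xi .
\]
The first $2n$ initial derivatives of $\xi$ vanish, except that $\partial^{n-1}\xi(0)=1$. Varying $\xi$ by test functions gives
\begin{equation}\label{eq:EL}
\partial^{4n}\xi+(-1)^n(q+p)\,\partial^{2n}\xi+qp\,\xi=0 .
\end{equation}

Take $q=\epsilon^{2n}$ and $p=2\epsilon^{2n}$, and let $\epsilon\to0$. By~\eqref{eq:normal}, $\phi=O(\epsilon^{4n})$ in $L^2[0,T]$. The function $\phi$ also solves~\eqref{eq:EL}, whose coefficients stay bounded. So each of its derivatives at zero is $O(\epsilon^{4n})$ as well.

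The rescaled function $\zeta(t)=\epsilon^{n-1}\xi(t/\epsilon)$ solves $\Delta(\partial)\zeta=0$, where
\[
\Delta(s)=s^{4n}+3(-1)^ns^{2n}+2
\]
has $4n$ simple nonzero roots. We have $\partial^{n-1}\zeta(0)=1$, while $\partial^j\zeta(0)=O(\epsilon^n)$ for all other $j<4n$. Hence $\zeta$ converges to the solution with Laplace transform
\[
\frac{s^{-n}(\Delta(s)-2)}{\Delta(s)} .
\]
This transform has a nonzero residue at every root of $\Delta$. For small $\epsilon$, all $4n$ exponentials thus occur in $\xi$, and therefore in $\phi$. It follows that $n+N\geq4n$.

\medskip\noindent\emph{Step 5: no other weight is possible.}
Apply Step 2 to the first-order plants of Lemma~\ref{lem:limits}. The function $\psi_{q,p}$ is the closed-loop response from $\ve{w}$ to $\ve{x}$, so $\ord\psi_{q,p}\leq N+1$. Passing to the limits of that lemma, we find
\[
\ord f_1\leq N+1\qquad\text{for every }\sigma>0 .
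\]
Being right-continuous, $f_1$ equals a positive exponential polynomial everywhere on $[0,T)$. The identity
\[
g(t)f_1(t)=e^{\sigma t}\int_t^\infty e^{-\sigma r}g(r)\,dr
\]
now shows, by induction on the number of derivatives, that $g$ is smooth on $[0,T)$. Differentiating it and writing $h=\dot g/g$, we obtain
\begin{equation}\label{eq:h}
(\sigma-h)f_1=1+\dot f_1 .
\end{equation}
Furthermore, as $\sigma\to\infty$,
\[
\sigma^2f_1(t)-\sigma=\int_0^\infty\sigma^2e^{-\sigma r}\,\frac{g(t+r)-g(t)}{g(t)}\,dr\longrightarrow h(t)
\]
locally uniformly. So $\ord h\leq N+2$, and $h$ is a finite sum $\sum_\gamma h_\gamma(t)e^{\gamma t}$ with polynomial coefficients. We claim that $h$ is constant.

Let $\Gamma\subset\mathbb C$ be the additive group generated by the exponents of $h$. It is countable, so we can fix $\sigma>0$ with $\sigma-h_0(0)\notin\Gamma$. Let $f$ consist of the terms of $f_1$ whose exponents lie in $\Gamma$. Equation~\eqref{eq:h} splits over the cosets of $\Gamma$, so $f$ also solves it. In particular $f\neq0$.

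Suppose that $h$ has a nonzero exponent. Order $\mathbb C$ lexicographically, reversing the order if necessary, so that the largest exponent of $h$ is positive. The largest exponent of $hf$ then exceeds all exponents of $f$. In~\eqref{eq:h} it can only be matched by the constant $1$, so it equals zero. Hence all exponents of $f$ are negative.

Let $b(t)e^{\beta t}$ be the term of $f$ with the smallest exponent. If $h$ had a negative exponent, the smallest exponent of $hf$ could not be matched at all. So $h$ has none, and the terms of~\eqref{eq:h} with exponent $\beta$ give
\[
(\sigma-h_0-\beta)\,b=\dot b .
\]
Since $b$ is a nonzero polynomial, comparing degrees gives $\sigma-h_0\equiv\beta\in\Gamma$. This contradicts the choice of $\sigma$.

Thus $h$ is a polynomial, $\Gamma=\{0\}$, and $f$ is a nonzero polynomial. Comparing degrees in~\eqref{eq:h} shows that $h$ is a constant $-\lambda$. So $g(t)=e^{-\lambda t}$ on $[0,T)$. Here $\lambda\geq0$ because $g$ is nonincreasing, and $\lambda>0$ if $T=\infty$ because $g(t)\to0$. The weight is therefore one of those in Steps 3 and 4, and $\nu\leq N$.
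\end{proof}

The controller of Theorem~\ref{th:bs} is thus optimal among time-invariant controllers of every order. For any other weight, constant controller and observer gains are suboptimal for almost every plant, even when they are tuned jointly. Finite windows, sums of two different exponentials and polynomially decaying weights all have $\nu=\infty$.

The controller of order $3n$ is explicit. Since $\Theta_M$ is linear in $M$, it is found from two algebraic Riccati equations and one linear system with $n^2+n(m+l)$ unknowns. The poles of $\Theta_M$ are the mirror images of the regulator and observer poles, so this controller is meant for use on $[0,T]$ only. Requiring closed-loop stability would not change the infimum $J^\star$ for any weight, because stable exponential polynomials are dense in $L^2_g$.

\section{Separating the controller from the observer}

Theorem~\ref{th:main} leaves room for a separation principle with dynamic, possibly infinite-dimensional, gains. A \emph{separated design} assigns to each plant a controller
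\[
\dot{\hat{\ve{x}}}=A\hat{\ve{x}}+B\ve{u}+\mathsf K*(\ve{y}-C\hat{\ve{x}}),\qquad \hat{\ve{x}}(0)=0,\qquad \ve{u}=-\mathsf F*\hat{\ve{x}},
\]
where each of $\mathsf F$ and $\mathsf K$ is a constant matrix times $\delta$ plus a kernel. We require only that $\mathsf F$ does not depend on $W$ and that $\mathsf K$ does not depend on $R$. Both may depend on all other data, including $\mu$.

\begin{thm}\label{th:sep}
\leavevmode
\begin{enumerate}
\item[(i)] There is a separated design that is optimal for every plant if and only if $g(t)=e^{-\lambda t}$ for all $t\geq0$, with $\lambda>0$.
\item[(ii)] Let $T<\infty$, and let $a$ be sufficiently large, depending only on $\mu$. Then every separated design has $J>e^{aT/4}J^\star$ for some plant with $n=m=l=1$ and $A=a$.
\end{enumerate}
\end{thm}
\begin{proof}
For exponential discounting, the optimal controller of Theorem~\ref{th:main} is separated. For the remaining claims, take first-order plants with a fixed $A$ and with $B=C=Q=V=1$, $\Sigma=0$, $R=1/q$ and $W=1/p$. After multiplication by $qp$, their cost is~\eqref{eq:siso}. A separated design has
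\[
\phi=-\left[\mathsf F*G*(\delta+\mathsf F*G)^{-1}\right]*\left[\mathsf K*(\delta+\mathsf K*G)^{-1}\right],
\]
where the inverses are convolution inverses. The first factor does not depend on $p$, and the second does not depend on $q$. The responses $\psi_{q,p}=G*\phi$ of the design therefore satisfy
\begin{equation}\label{eq:rankone}
\psi_{q,p}*\psi_{q',p'}=\psi_{q,p'}*\psi_{q',p}\qquad\text{on }[0,T).
\end{equation}

\noindent\emph{Proof of (i).}
Take $A=-\sigma/2$. If the design is optimal, its responses are those of Lemma~\ref{lem:limits}. They are symmetric in $q$ and $p$ by~\eqref{eq:siso}. Letting $p'\to\infty$ in~\eqref{eq:rankone} gives $\psi_{q,p}*\psi_{q'}=\psi_q*\psi_{p,q'}$. We convolve this with $G$ and let $q'\to\infty$ to get $-G*\psi_{q,p}=G*\psi_q*\psi_p$. Convolution with $G$ is injective, so
\[
G*\phi_{q,p}=-\psi_q*\psi_p .
\]
Dividing by $qp$, letting $q,p\to0$ and cancelling the common factor $e^{-\sigma t/2}$ leaves
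\[
\int_0^tf_2(r)\,dr=\int_0^tf_1(t-r)f_1(r)\,dr .
\]
Dividing by $t$ and letting $t\to0$ gives $f_2(0)=f_1(0)^2$.

Let $L(\sigma)$ be the Laplace transform of $g$. By~\eqref{eq:f}, we have shown that $-L'(\sigma)=L(\sigma)^2$ for all $\sigma>0$. Hence $L(\sigma)=1/(\sigma+\lambda)$ for a constant $\lambda$, and $g(t)=e^{-\lambda t}$ for all $t\geq0$.

\medskip\noindent\emph{Proof of (ii).}
Take $A=a$, and put
\[
\Lambda=e^{aT/4},\qquad \epsilon=e^{-4aT/3},\qquad t_1=5T/6 .
\]
Suppose that $J\leq\Lambda J^\star$ for the four plants with $q,p\in\{1,\epsilon\}$. The symbol $\lesssim$ hides factors that depend only on $\mu$ and $a$ and grow at most polynomially in $a$.

The constant gains $F=K=2a$ place both closed-loop poles at $-a$. So the minimum of~\eqref{eq:siso} is $\lesssim1$ for all four plants. For $q=p=\epsilon$, the zero controller shows that it is $\lesssim\epsilon^2e^{2aT}$. Note also that $g\geq g(t_1)>0$ on $[0,t_1]$.

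Write $\tilde\psi=e^{-at}\psi$. For the three plants with $q+p\geq1$, the middle term of~\eqref{eq:siso} gives
\begin{equation}\label{eq:tail}
\int_t^{t_1}|\tilde\psi|\lesssim\Lambda^{1/2}e^{-at},\qquad 0\leq t\leq t_1 .
\end{equation}
For the two plants with $q\neq p$, the first term gives $\int_0^{t_1}\xi^2\lesssim\Lambda/\epsilon$, where $\xi(t)=e^{at}\big(1+\int_0^t\tilde\psi\big)$. So for some $t\in[t_1-1/a,t_1]$,
\[
\left|1+\int_0^t\tilde\psi\right|\lesssim(\Lambda/\epsilon)^{1/2}e^{-at_1}=e^{-aT/24}.
\]
Together with~\eqref{eq:tail}, this shows that $\int_0^{t_1/2}\tilde\psi\to-1$ as $a\to\infty$ for both plants. By~\eqref{eq:tail} again, the product of these two integrals differs from $\int_0^{t_1}\tilde\psi_{1,\epsilon}*\tilde\psi_{\epsilon,1}$ by $\lesssim\Lambda e^{-at_1/2}=e^{-aT/6}$. Hence
\[
\int_0^{t_1}\tilde\psi_{1,\epsilon}*\tilde\psi_{\epsilon,1}\longrightarrow1 .
\]

For $q=p=\epsilon$ we use $\tilde\psi(t)=\int_0^te^{-ar}\phi(r)\,dr$. The last term of~\eqref{eq:siso} gives $|\tilde\psi_{\epsilon,\epsilon}|\lesssim\Lambda^{1/2}\epsilon e^{aT}$ on $[0,t_1]$. Therefore
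\[
\left|\int_0^{t_1}\tilde\psi_{1,1}*\tilde\psi_{\epsilon,\epsilon}\right|\lesssim\Lambda\epsilon e^{aT}=e^{-aT/12}.
\]
By~\eqref{eq:rankone} the two convolutions are equal, which is a contradiction for large $a$.
\end{proof}

The four plants show why separation fails. On a bounded horizon, an unstable mode may be best left alone when it is \emph{both} weakly excited and weakly penalized. Neither half of a separated design knows both facts.

\section{Optimizing over a finite time window}

Let $J_T$ be the cost~\eqref{eq:cost} with the unnormalized weight $dt$ on $(0,T]$, and let $J_T^\star$ be its minimum. By Theorem~\ref{th:main}, no finite order attains this minimum for almost any plant. A moderate order does suffice to compete with a slightly longer window, and this order does not depend on $T$ or on the plant matrices.

\begin{thm}\label{th:window}
Let $j\geq1$ be an integer and let $\eta=\tan^2\frac{\pi}{4j+2}<1/j^2$. For every plant and every finite $T>0$, there is a controller of order $n+4(2j+1)\,n\min(m,l)$ with
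\[
J_T\leq(1+\eta)\,J^\star_{(1+\eta)T}.
\]
\end{thm}
\begin{proof}
Apply Theorem~\ref{th:youla} with the LQG gains obtained by replacing $V$ with $V+\Sigma/T$. For $\Theta\in L^2[0,T]$ we have
\[
J_T=\cN-\int_0^Tt|H|^2dt,\qquad\text{where}\quad \cN=\int_0^T\left(T|H|^2+|H_0|^2\right)dt .
\]
As in Step 1 above, $\cN/T$ has the form~\eqref{eq:finite}, and its minimizer $\Theta_0$ has the form~\eqref{eq:ThetaM}. Comparing the weights of $|H|^2$ and $|H_0|^2$ shows that every controller for the longer window satisfies
\begin{equation}\label{eq:slack}
J_T+\eta\cN\leq(1+\eta)J_{(1+\eta)T}.
\end{equation}
We improve $\Theta_0$ by a Chebyshev iteration, a standard tool for linear equations~\cite{Nem}, with $\cN$ as the preconditioner.

\medskip\noindent\emph{The cost.}
Give $L^2[0,T]$ the equivalent inner product defined by the quadratic part of $\cN$. Then
\[
\cN(\Theta_0+d)\geq\langle d,d\rangle,\qquad J_T(\Theta_0+d)=J_T(\Theta_0)-2\langle b,d\rangle+\langle d,Sd\rangle
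\]
for a vector $b$ and a self-adjoint operator with $0\leq S\leq I$. Minimizing over $d$ in~\eqref{eq:slack} gives
\begin{equation}\label{eq:target}
J_T(\Theta_0)-\langle b,(S+\eta I)^{-1}b\rangle\leq(1+\eta)J^\star_{(1+\eta)T}.
\end{equation}
Let $\mathsf T_{2j+1}$ be the Chebyshev polynomial of degree $2j+1$. Since it is odd,
\[
P(x)=(-1)^j\sqrt{\frac{\eta}{x+\eta}}\;\mathsf T_{2j+1}\left(\sqrt{\frac{x+\eta}{1+\eta}}\right)
\]
is a polynomial of degree $j$. It satisfies $P(x)^2\leq\eta/(x+\eta)$ on $[0,1]$, and the choice of $\eta$ gives $P(0)=1$. Write $P(x)=1-x\rho(x)$. Then on $[0,1]$
\[
2\rho(x)-x\rho(x)^2=\frac{1-P(x)^2}{x}\geq\frac1{x+\eta}.
\]
By the spectral theorem, the cost $J_T$ of $\Theta=\Theta_0+\rho(S)b$ is at most the left-hand side of~\eqref{eq:target}.

\medskip\noindent\emph{The order.}
The gradient iteration $\Theta_{i+1}=\Theta_i-\frac12\nabla J_T(\Theta_i)$ gives $\Theta_i=\Theta_0+\sum_{r<i}(I-S)^rb$. So $\Theta$ is a linear combination of $\Theta_0,\dots,\Theta_j$. Let $H[\Theta]$ denote the response~\eqref{eq:affine}. Then $\Theta_{i+1}$ is the minimizer of
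\[
\cN(\Theta)-2\int_0^Tt\,\tr\big(H[\Theta_i]^\top H[\Theta]\big)\,dt .
\]
Let $\cL\Theta=G_c*\Theta*G_o$, and let $\cL^\dagger$ be its adjoint for the ordinary inner product of $L^2[0,T]$. By~\eqref{eq:finite}, the optimality condition for this minimizer reads
\[
\Theta_{i+1}=\frac1TR^{-1}\cL^\dagger\big(tH[\Theta_i]\big)W^{-1}+\Theta_M
\]
for some $M$.

Entry by entry, $\cL$ consists of convolutions with proper transfer functions that have the denominator $\chi$. So $\chi(\partial)\cL$ and $\chi(-\partial)\cL^\dagger$ act on $(0,T)$ as differential operators with constant coefficients. Put $\omega(s)=\chi(s)\chi(-s)$. Evaluated at $\partial$, this polynomial annihilates every $\Theta_M$, including $\Theta_0$.

If $\omega^r$ annihilates $\Theta_i$, then $\omega^r\chi$ annihilates $H[\Theta_i]$. Multiplication by $t$ raises the multiplicity of each exponent by one, so $\omega^{r+1}\chi$ annihilates $tH[\Theta_i]$. Thus $\omega^{r+2}$ annihilates $\Theta_{i+1}$. By induction $\Theta$ is annihilated by $\omega^{2j+1}$, which has degree $4n(2j+1)$. A block companion realization of $\Theta$ has $4n(2j+1)\min(m,l)$ states, and the observer adds $n$ more.
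\end{proof}

\section{Using a discount matrix}

The simplest discount matrix is diagonal and discounts the state and the input at different rates. Each rate is exponential, yet Theorem~\ref{th:bs} has no finite-order counterpart.

\begin{thm}\label{th:matrix}
Let $n=m=l=1$, $A=a$, $B=C=W=1$, $V=p$ and $\Sigma=0$. Take the cost
\[
\int_0^\infty\ex\left[qe^{-\lambda_1t}\ve{x}(t)^2+e^{-\lambda_2t}\ve{u}(t)^2\right]dt,
\]
with $q,\lambda_1,\lambda_2>0$, $\lambda_1\neq\lambda_2$ and $a\neq(\lambda_1+\lambda_2)/4$. For all but countably many $p>0$, no controller of finite order is optimal.
\end{thm}
\begin{proof}
As in~\eqref{eq:siso}, the cost equals
\[
\int_0^\infty\left(\frac q{\lambda_1}e^{-\lambda_1t}(p\xi^2+\psi^2)+\frac1{\lambda_2}e^{-\lambda_2t}(p\psi^2+\phi^2)\right)dt,
\]
with $\psi=(\partial-a)\xi$ and $\phi=(\partial-a)^2\xi$. Put $c_i(s)=(\lambda_i-a-s)(s-a)$. Varying an optimal $\xi$ by test functions gives
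\[
\frac{q\lambda_2}{\lambda_1}\,e^{(\lambda_2-\lambda_1)t}\big(p+c_1(\partial)\big)\xi+c_2(\partial)\big(p+c_2(\partial)\big)\xi=0 .
\]

For a controller of finite order, $\xi$ is an exponential polynomial, and it is nonzero because $\xi(0)=1$. Fix one of its exponents $\beta$, and consider its exponents of the form $\beta+i(\lambda_2-\lambda_1)$ with $i\in\mathbb Z$. The one with the largest $i$ must be a root of $p+c_1$. The one with the smallest $i$ must be a root of $c_2(p+c_2)$.

The roots of $p+c_i$ are $\lambda_i/2\pm r_i$ with $r_i=\sqrt{p+(a-\lambda_i/2)^2}$, while those of $c_2$ do not depend on $p$. So one of $r_1$, $r_1+r_2$ and $r_1-r_2$ lies in a countable set that does not depend on $p$. Under our assumptions all three are strictly monotone in $p$. This leaves only countably many values of $p$.
\end{proof}

\section{Conclusions and recommendations}

Theorems~\ref{th:main} and~\ref{th:sep} determine, for every time weight of finite mass, the generic order of the optimal time-invariant LQG controller and whether it can be designed by separation. Exponential discounting is the only weight with order $n$, and the only one with a separation principle. Stopping the exponential horizon at a deadline triples the order. Every other weight makes it infinite.

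Several questions remain open. Theorem~\ref{th:window} compares with a longer window, and we do not know whether an order bound that is uniform over plants exists for the same window. Its controllers also need not stabilize the plant after time $T$. Finally, we have shown that the loss from separation is unbounded only for weights of bounded support. It would be useful to know for which other weights this loss stays bounded.

\end{document}
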